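\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\D}{\mathcal D}
\newcommand{\Di}{\mathcal D_{\rm iso}}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\Lip}{{\rm Lip}}
\DeclareMathOperator*{\supess}{ess\,sup}

\title[Metric entropy of intrinsic distances]{The metric entropy of the intrinsic distances of $L^\infty$-functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The relaxation of a supremal functional
$$F(u)=\supess_{x\in\Omega}f(x,Du(x)),\qquad \Omega\subset\R^N,$$
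is described by its intrinsic distances, which are functions of $2N$ variables. We ask how many bits are needed to specify such a distance up to a uniform error $\e$, under fixed bounds of comparison with the Euclidean distance. Since $F$ is local, one may expect $\e^{-N}$ bits, a bounded number for each cell of size $\e$. We prove that this is the exact order for $N\le2$. We then show that it fails for every $N\ge5$, even for $f=|\xi|/w(x)$ with a continuous weight of arbitrarily small contrast. In these dimensions the exponent lies between $2N-\sqrt{10N}$ and $2N-2$, so it is asymptotic to the exponent $2N$ of arbitrary two-point functions. Lower bounds follow for the error of approximation by piecewise constant supremands.
\end{abstract}

\maketitle

\noindent{\it Mathematics Subject Classification (2020)}: 49J45, 41A46, 53C23, 05C12.

\medskip
\noindent{\it Keywords:} supremal functionals, intrinsic distances, difference quotients, relaxation, metric entropy.

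{\small\tableofcontents}

\section{Introduction}

Let $\Omega\subset\R^N$ be a bounded connected open set with Lipschitz boundary. A Borel function $f:\Omega\times\R^N\to\overline\R$, called the supremand, defines the supremal functional
\begin{equation}\label{F}
F(u)=\supess_{x\in\Omega}f(x,Du(x)),\qquad u\in W^{1,\infty}(\Omega).
\end{equation}
The weak$^*$ lower semicontinuous envelope $\overline F$ of $F$ can be studied through the intrinsic distances
\begin{equation}\label{dF}
d^\lambda_F(x,y)=\sup\{u(x)-u(y):\ F(u)\le\lambda\},\qquad \lambda>\inf F,
\end{equation}
which go back to De Cecco and Palmieri \cite{DCP}. Suppose that each of them satisfies bounds of the form
\begin{equation}\label{bounds}
\alpha|x-y|\le d(x,y)\le\beta|x-y|_\Omega ,
\end{equation}
where $|x-y|_\Omega$ is the Euclidean length distance in $\Omega$. Gelli and Prinari \cite[Theorems 3.1 and 3.2]{GP}, extending work of Garroni, Ponsiglione and Prinari \cite{GPP}, proved that these distances then determine $\overline F$. For positively $1$-homogeneous $F$ their result reads
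\begin{equation}\label{quot}
\overline F(u)=\sup_{x\ne y}\frac{u(x)-u(y)}{d^1_F(x,y)} .
\end{equation}

Formula \eqref{quot} describes a local functional by a kernel depending on two points. Our question is whether this doubling of variables is only apparent:
\begin{quote}\it
How many bits are needed to specify an intrinsic distance satisfying \eqref{bounds}, up to a uniform error $\e$?
\end{quote}
Equivalently, we count the unit sublevel sets of the relaxed functionals \eqref{quot} up to an error $\e$ in the Hausdorff distance (Proposition \ref{hausdorff}).

There are two natural candidates. General distances satisfying \eqref{bounds} require $\e^{-2N}$ bits (Example \ref{nonlocal}). On the other hand, if $f=|\xi|/w(x)$ with $\alpha\le w\le\beta$, a change of $w$ in a cube of side $\e$ changes the distance by $O(\e)$. This suggests that a bounded number of bits per cube, hence $\e^{-N}$ in all, should suffice.

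In Theorem \ref{main1} we show that $\e^{-N}$ is the exact order for $N\le2$, with no continuity, convexity or symmetry assumption on $f$. In Theorem \ref{main2} we show that it is wrong for every $N\ge5$, and that in these dimensions the number of bits lies between
$$c\,\e^{-(2N-\sqrt{10N})}\qquad\hbox{and}\qquad C\e^{-(2N-2)} .$$
The lower bound uses only continuous scalar weights $w$, and holds however close $\beta$ is to $\alpha$. So in high dimension locality saves only a lower order term in the exponent.

The lower bound comes from a family of curves, in number almost $\e^{-2N}$, at mutual distances almost as small as $\e^2$. It is very cheap to jump from one curve to a neighbouring one. Nevertheless, joining the endpoints of a curve by using only the others requires jumps of total length at least of order $\e$. Each curve then stores one bit, according to whether the weight is lowered along it.

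Earlier results on these classes of distances are qualitative. Riemannian distances are dense among Finsler distances \cite{BBF,Da}, the closure of two-phase metrics is studied in \cite{DP}, and the $\Gamma$-closure of $1$-homogeneous supremal functionals is identified in \cite{GPP}. To our knowledge the metric entropy of these classes has not been estimated. Metric entropy has been used to quantify compactness for sets of solutions of a fixed equation, for instance in \cite{DLG,ACN}.

The closest quantitative results concern graphs, and we borrow several ideas from them. Storing distances on nested separators is a standard device \cite{GPPR}. Our planar estimate adapts the bound on the Vapnik--Chervonenkis dimension of balls in planar graphs \cite{CEV} and its use for compression by Li and Parter \cite{LP}; see \cite{LW} for directed graphs. Strict convexity has been used to produce many unique paths in the tradition of Behrend \cite{Be}, notably by Hesse \cite{He} and by Coppersmith and Elkin \cite{CE}. Abboud and Bodwin \cite{AB} deduced that graph distances are incompressible by switching off arbitrary subfamilies of such paths. Updating coordinates in turn appears in \cite{He,AB}, and sharing a coordinate between different updates appears in \cite{LVWX}.

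In a graph one can pass from a path to another only at a common vertex. Condition \eqref{bounds} allows a jump between any two points, and our curves are much closer to each other than the error $\e$. The main new ingredient is an arrangement over many scales of space and time which withstands all these jumps (Proposition \ref{lanes}).

Section \ref{prel} fixes the notation and lists the results we quote. The main theorems are stated in Section \ref{mainres}. Section \ref{tools} contains the estimates on geodesics and the construction of the curves, from which the theorems are derived in Section \ref{proofs}. Section \ref{further} gives consequences for sublevel sets and for discretizations, and Section \ref{examples} contains two examples.

\section{Notation and preliminary results}\label{prel}

We fix $\Omega$ as above and two numbers $0<\alpha<\beta$. There is $C_\Omega$ such that $|x-y|_\Omega\le C_\Omega|x-y|$, and we put $L=\beta C_\Omega$. Elements of $W^{1,\infty}(\Omega)$ are identified with Lipschitz functions on $\Ob$. The Euclidean norm is $|\cdot|$ and the maximum norm is $|\cdot|_\infty$. Positive constants $c,C$ may change from line to line. They depend only on $\Omega,\alpha,\beta$ and on parameters declared fixed.

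\subsection{Classes of distances}

We denote by $\D$ the set of all functions \eqref{dF}, with $f$ Borel, which satisfy \eqref{bounds}. Every $d\in\D$ satisfies the triangle inequality, but need not be symmetric. It is $L$-Lipschitz in each variable, and we extend it to $\Ob\times\Ob$.

For a continuous $w:\R^N\to[\alpha,\beta]$ let $d_w$ be the distance $d^1_F$ corresponding to $f=|\xi|/w(x)$. These distances form a subset $\Di$ of $\D$. The following standard lemma lets us work with discontinuous weights. Integrals along curves are taken with respect to arc length.

\begin{lemma}\label{weights}
Let $w:\R^N\to[\alpha,\beta]$ be lower semicontinuous. There are $d_k\in\Di$ such that, for all $x,y\in\Omega$,
$$d_k(x,y)\le\inf_{\omega\subset\Omega}\int_\omega w,\qquad \liminf_{k\to\infty}d_k(x,y)\ge\inf_{\omega\subset\R^N}\int_\omega w,$$
where $\omega$ ranges over Lipschitz curves joining $x$ and $y$.
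\end{lemma}

\begin{proof}
The continuous functions $w_k(x)=\inf_z\{w(z)+k|x-z|\}$ take values in $[\alpha,\beta]$ and increase to $w$. Put $d_k=d_{w_k}$. If $|Du|\le w_k$ a.e., mollification gives $u(x)-u(y)\le\int_\omega w_k$ for $\omega\subset\Omega$. This proves the first inequality.

The function $x\mapsto\inf_{\omega\subset\R^N}\int_\omega w_k$ has gradient bounded by $w_k$ and vanishes at $y$. Hence there are curves $\omega_k$ with $\int_{\omega_k}w_k\le d_k(x,y)+1/k$. Their lengths are bounded, so after reparametrization a subsequence converges uniformly to a Lipschitz curve $\omega$. For each $h$, lower semicontinuity of the weighted length gives $\int_\omega w_h\le\lim_k d_k(x,y)$, the limit existing by monotonicity. Let $h\to\infty$.
\end{proof}

\subsection{Metric entropy}

\begin{defn}
Let $\mathcal A$ be a set of bounded functions with the uniform norm. Its \emph{metric entropy} $H(\mathcal A,\e)$ is the base $2$ logarithm of the least number of sets of diameter at most $\e$ which cover $\mathcal A$.
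\end{defn}

\begin{prop}[Kolmogorov and Tikhomirov \cite{KT}]\label{KT}
Fix a $k$-dimensional cube, a nondegenerate compact interval and $M>0$. The set of $M$-Lipschitz functions from the cube to the interval has entropy at most $C\e^{-k}$ for $\e\le1$, and at least $c\,\e^{-k}$ for small $\e$.
\end{prop}

\subsection{Combinatorial tools}

A family of sets \emph{shatters} a set $Y$ if every subset of $Y$ is the intersection of $Y$ with a member of the family.

\begin{prop}\label{comb}
The following facts hold.
\begin{enumerate}
\item {\rm(Sauer and Shelah, see \cite{Sa})} A family of subsets of a finite set $X$ which shatters no set of five points has at most $(1+\#X)^4$ members.
\item {\rm(van Kampen and Flores, see \cite[Chapter 5]{Ma})} For every continuous map of the complete graph $K_5$ into $\R^2$, there are two edges without a common vertex whose images meet.
\item {\rm(see \cite{ACG})} Every permutation of the grid $\{0,\dots,S-1\}^m$ is a composition of $(2m-1)S$ rounds, each of which exchanges some disjoint pairs of adjacent points.
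\end{enumerate}
\end{prop}

In the language of \cite{ACG}, (3) follows from the bounds $rt(P_S)\le S$ and $rt(G\times G')\le2rt(G)+rt(G')$ for the routing numbers of paths and products.

\section{Main results}\label{mainres}

The first theorem gives the upper bounds and settles the question in dimensions one and two.

\begin{thm}\label{main1}
For all sufficiently small $\e>0$,
$$c\,\e^{-N}\le H(\Di,\e)\le H(\D,\e)\le
\begin{cases}C\e^{-N}&\hbox{if }N\le2,\\ C\e^{-(2N-2)}&\hbox{if }N\ge3.\end{cases}$$
\end{thm}

The second shows that the exponent $N$ does not persist in higher dimension.

\begin{thm}\label{main2}
Let $N\ge3$ and
$$\kappa_N=N-1+\max_{n\in\mathbb N,\ n\ge1}\ \frac{2n(N-1)^2}{(n+5)(2N-2+n)} .$$
Then $H(\Di,\e)\ge c\,\e^{-\kappa_N}$ for all sufficiently small $\e>0$. If $N\ge5$, then
\begin{equation}\label{kappa}
\kappa_N\ge\max\Big\{N+\frac{19}{77},\ 2N-\sqrt{10N}\Big\}.
\end{equation}
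\end{thm}

Together they determine the leading term of the exponent in high dimension.

\begin{cor}
For $\mathcal A=\D$ or $\mathcal A=\Di$, the lower and upper limits of $\log H(\mathcal A,\e)/\log(1/\e)$ as $\e\to0$ are both $2N-O(\sqrt N)$, uniformly in $\Omega$, $\alpha$ and $\beta$.
\end{cor}

\begin{rem}
We do not determine the exact exponent for any $N\ge3$. For $N=3,4$ we have $\kappa_N<N$, and we do not know whether the entropy is $O(\e^{-N})$.
\end{rem}

\section{Geodesics, detours and related results}\label{tools}

\subsection{Geodesics and separating sets}

For $d\in\D$ let $\Lip_1(d)$ be the set of functions with $u(x)-u(y)\le d(x,y)$ for all $x,y\in\Ob$. Part (i) of the next lemma follows from \cite[Proposition 4.1]{GP}, and part (ii) is known in the setting of \cite{GPP}. We include short proofs, the first being the lattice argument of Kakutani and Stone.

\begin{lemma}\label{geod}
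Let $d=d^\lambda_F\in\D$ and $E=\{F\le\lambda\}$.
\begin{itemize}
\item[(i)] The uniform closure of $E$ is $\Lip_1(d)$.
\item[(ii)] For all $x,y\in\Ob$ there is a geodesic from $x$ to $y$, that is, a Lipschitz curve $\gamma:[0,1]\to\Ob$ with these endpoints such that $d(\gamma(t),\gamma(t'))=(t'-t)d(x,y)$ for $t\le t'$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The set $\Lip_1(d)$ is closed and contains $E$. The set $E$ is stable under addition of constants. It is stable under finite maxima and minima, since the gradient of the result agrees a.e.\ with one of the given gradients.

Let $u\in\Lip_1(d)$ and let $Z$ be a finite $\eta$-net of $\Ob$. For $x,y\in Z$ choose $u_{xy}\in E$ with $u_{xy}(y)=u(y)$ and $u_{xy}(x)\ge u(x)-\eta$. Then $v=\min_y\max_xu_{xy}\in E$ satisfies $u-\eta\le v\le u$ on $Z$. Thus $\|u-v\|_\infty\le(1+2L)\eta$.

(ii) Let $\delta=d(x,y)>0$. The set $\Sigma=\{z\in\Ob:d(x,z)=\delta/2\}$ is compact and nonempty. We claim that $d(z,y)=\delta/2$ for some $z\in\Sigma$. Otherwise $d(\cdot,y)\ge\delta/2+4\eta$ on $\Sigma$ for some $\eta>0$. By (i) there are $u_1,u_2\in E$ with
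$$\|u_1-d(\cdot,y)\|_\infty<\eta,\qquad\|u_2-(\delta+2\eta-d(x,\cdot))\|_\infty<\eta .$$
Then $u_2<u_1$ near $\Sigma$. So the function $u$ equal to $\max\{u_1,u_2\}$ on $\{d(x,\cdot)<\delta/2\}$ and to $u_1$ elsewhere belongs to $E$. But $u(x)-u(y)>\delta$, a contradiction.

Taking midpoints repeatedly defines $\gamma$ on the dyadic numbers, where the triangle inequality gives the required identity. By \eqref{bounds} this map is Lipschitz, so it extends to $[0,1]$.
\end{proof}

Fix a closed cube of side $r_0$ containing $\Ob$. Let $\mathcal Q_j$ be the family of its closed dyadic subcubes of side $r_j=2^{-j}r_0$. For $Q\in\mathcal Q_j$ let $\Sigma_Q$ be the set of points of $\Ob$ on the boundary of some child of $Q$. Let $\D_Q$ be the set of restrictions to $\Sigma_Q\times\Sigma_Q$ of the elements of $\D$.

\begin{prop}\label{dyadic}
For $J\ge1$ and $\eta_0,\dots,\eta_{J-1}>0$,
$$H\Big(\D,\ 2L\sqrt N r_J+2\sum_{j<J}\eta_j\Big)\le\sum_{j<J}\sum_{Q\in\mathcal Q_j}H(\D_Q,\eta_j).$$
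\end{prop}

\begin{proof}
Let $d,d'\in\D$ differ by at most $\eta_j$ on $\Sigma_Q\times\Sigma_Q$ for every $Q\in\mathcal Q_j$ and $j<J$. It suffices to show that $d'(x,y)\le d(x,y)+2L\sqrt Nr_J+2\sum\eta_j$ for all $x,y$.

Choose nested cubes $Q_j(x)\in\mathcal Q_j$ containing $x$, and likewise for $y$. Let $j_0\le J$ be the largest index with $Q_{j_0}(x)=Q_{j_0}(y)$. If $j_0=J$, the inequality follows from \eqref{bounds}. Otherwise take a $d$-geodesic from $x$ to $y$. For $j_0<j\le J$, let $x_j$ be its first point outside the interior of $Q_j(x)$, and $y_j$ its last point outside the interior of $Q_j(y)$. The two cubes have disjoint interiors. Hence $x_j\in\partial Q_j(x)$, $y_j\in\partial Q_j(y)$, and the points
$$x,\ x_J,\dots,x_{j_0+1},\ y_{j_0+1},\dots,y_J,\ y$$
occur in this order.

The $d$-distances of consecutive points add up to $d(x,y)$. The first and last pairs have $d'$-distance at most $L\sqrt Nr_J$. Every other pair lies in some $\Sigma_Q$, and each generation is used at most twice. The triangle inequality for $d'$ concludes the proof.
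\end{proof}

\begin{prop}\label{cube}
Let $Q$ have side $r$ and let $0<\eta\le r$. Then
$$H(\D_Q,\eta)\le\begin{cases}C(r/\eta)^{N-1/10}&\hbox{if }N\le2,\\ C(r/\eta)^{2N-2}&\hbox{if }N\ge3.\end{cases}$$
\end{prop}

\begin{proof}
The elements of $\D_Q$ are $2L$-Lipschitz and bounded by $Cr$. For $N=1$ the set $\Sigma_Q$ has at most three points and the bound is immediate. For $N\ge3$ it is contained in $3N$ cubes of dimension $N-1$ and side $r$. The bound then follows from Lipschitz extension, scaling and Proposition \ref{KT}.

Let $N=2$, let $\nu\ge2$ be an integer, and put $h=r/\nu$ and $k=\lceil\nu^{1/9}\rceil$. Cut the six segments containing $\Sigma_Q$ into pieces of length $h$, and choose a point of $\Sigma_Q$ in every piece which meets it. This gives a set $Z$ of at most $6\nu$ points. Divide $Z$ into at most $12\nu/k$ groups, each with at most $k$ points and diameter at most $kh$.

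Fix a point $z_G$ in each group $G$. For $d\in\D$ and $x\in Z$ define the \emph{pattern}
$$\pi_x(z)=\Big\lfloor\frac{d(x,z)-d(x,z_G)}h\Big\rfloor,\qquad z\in G .$$
We claim that, for fixed $d$ and $G$, there are at most $Ck^8$ different patterns. Let $X=G\times\{a\in\mathbb Z:|a|\le Lk+2\}$. The pattern $\pi_x$ is determined by the set
$$A_x=\{(z,a)\in X:\ d(x,z)<d(x,z_G)+ah\}.$$
By Proposition \ref{comb}(1), it is enough to prove that these sets do not shatter five points $(z_i,a_i)$.

If they did, for every pair $\{i,j\}$ there would be a point $x_{ij}$ and a number $b_{ij}$ such that
$$d(x_{ij},z_l)<b_{ij}+a_lh\iff l\in\{i,j\}.$$
Map the vertex $i$ of $K_5$ to $z_i$, and the edge $ij$ to the union of geodesics from $x_{ij}$ to $z_i$ and to $z_j$. By Proposition \ref{comb}(2), after renumbering, the geodesic from $x_{12}$ to $z_1$ meets the one from $x_{34}$ to $z_3$. Exchanging their final parts gives
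$$d(x_{12},z_3)+d(x_{34},z_1)\le d(x_{12},z_1)+d(x_{34},z_3)<b_{12}+b_{34}+(a_1+a_3)h .$$
But the first sum is at least $b_{12}+b_{34}+(a_1+a_3)h$. This proves the claim.

For each $G$ we record the list of its patterns, using $Ck^9\log\nu$ bits. For each $x\in Z$ and each $G$ we record $\lfloor d(x,z_G)/h\rfloor$ and the position of $\pi_x$ in the list, using $C\log\nu$ bits. The total is at most
$$C\frac\nu k(k^9+\nu)\log\nu\le C\nu^{17/9}\log\nu\le C\nu^{19/10}.$$
These data determine $d$ on $Z\times Z$ up to $2h$, hence on $\Sigma_Q\times\Sigma_Q$ up to $Ch$. It remains to take $\nu$ of order $r/\eta$.
\end{proof}

\subsection{Curves with no cheap detour}

In this subsection the integers $m\ge2$ and $n\ge1$ are fixed, and constants depend only on them. We first show that grid points can be permuted in linear time while remaining separated.

\begin{lemma}\label{routing}
Let $\pi$ be a permutation of $G=\{0,\dots,S-1\}^m$. There are piecewise affine $1$-Lipschitz curves $p_g:[0,4m^2S]\to[0,S]^m$, going from $g$ to $\pi(g)$ for $g\in G$, such that $|p_g(t)-p_{g'}(t)|_\infty\ge1/2$ for all $t$ and all $g\ne g'$.
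\end{lemma}

\begin{proof}
Split each round in Proposition \ref{comb}(3) into $m$ rounds, according to the direction of the exchanged pairs. It suffices to perform one such round in time $2$, and to stand still in the time left at the end.

Let the pairs be $\{g,g+e_i\}$, and choose $j\ne i$. First shift the points $g$ by $e_j/2$. Then move them by $e_i$ while their partners move by $-e_i$. Finally undo the shift. Each stage is performed at unit speed and keeps the separation at least $1/2$.
\end{proof}

\begin{defn}
Let $\gamma_P:[0,T]\to\R^m$, $P\in\mathcal P$, be a family of curves, which we call \emph{lanes}. A \emph{detour} of $P$ consists of times $0=t_0\le\dots\le t_k=T$ and lanes $P_1,\dots,P_k\ne P$, where $P_i$ is followed during $[t_{i-1},t_i]$. With $P_0=P_{k+1}=P$, its \emph{cost} is the total length of its jumps,
$$\sum_{i=0}^k|\gamma_{P_{i+1}}(t_i)-\gamma_{P_i}(t_i)| .$$
\end{defn}

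\begin{prop}\label{lanes}
Let $K\ge2$ be an integer, and put
$$s=\frac{n(n+5)}{2m},\qquad\Theta=K^{2n+5+s}.$$
There are $T\le C\Theta$ and a family of $\Theta^m$ piecewise affine $1$-Lipschitz lanes $\gamma_P:[0,T]\to[0,C\Theta]^m$ such that, for every $P$,
\begin{itemize}
\item[(i)] some other lane starts at distance $1$ from $\gamma_P(0)$;
\item[(ii)] every detour of $P$ costs at least $K^n/4$.
\end{itemize}
\end{prop}

The position of a lane will encode some constant digits at small scales and some counters at large scales. The digits are added to the counters repeatedly. Convexity forces a cheap detour to carry the correct digit whenever that digit is added, although at every moment some digit must be wrong. The digits which are cheapest to change are added most often.

\begin{proof}
We divide the proof into five steps.

\medskip\noindent{\bf Step 1: states and moves.}
Put $R=K^m$, $q_0=K^n$ and $q_j=K^{n+1-j}$ for $1\le j\le n$. Let $\mathcal P$ be the set of lists of nonnegative integers
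$$P=(v_0,\dots,v_n,\ b,\ a_0,\dots,a_n,\ p)$$
with $v_j<R$, $b<K^nR^2$, $a_j<q_jR$ and $p<R$. Since $K^n\prod_jq_j=K^{ms}$, we have $\#\mathcal P=\Theta^m$. We call the $v_j$ \emph{digits}, and the remaining entries \emph{counters}. The counter $p$ will never change; it only fills the available space.

A \emph{state} is a list of integers occupying \emph{slots} numbered $0,\dots,2n+3$. The initial state of the lane $P$ is the list $P$. All lanes undergo the same sequence of \emph{moves}. For $0\le j\le n$ the \emph{check} $\mathsf C_j$ consists of the following moves.
\begin{itemize}
\item Swap the contents of the slots $(j,j+1)$, then $(j+1,j+2)$, and so on up to $(n-1,n)$. This brings $v_j$ to slot $n$. For $j=n$ no swap is needed.
\item Perform the \emph{update}: add the content of slot $n$ to $a_j$, and its square to $b$.
\item Undo the swaps in reverse order.
\end{itemize}
Each move acts injectively on the contents of a \emph{block} of consecutive slots and ignores the other slots. The block is $\{i,i+1\}$ for a swap, and $\{n,\dots,n+2+j\}$ for the update of $\mathsf C_j$. In particular different lanes always have different states.

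Writing concatenation as a product, define
$$\mathsf V_1=\mathsf C_1\mathsf C_0,\qquad\mathsf W_j=(\mathsf V_j)^K\quad(1\le j\le n),\qquad\mathsf V_{j+1}=\mathsf C_{j+1}\mathsf W_j\quad(1\le j<n).$$
The whole sequence of moves is $\mathsf W_n$. It contains $\mathsf C_j$ exactly $q_j$ times. So the content of slot $i$ is always less than $M_i$, where
$$M_0=\dots=M_n=M_{2n+3}=R,\qquad M_{n+1}=(n+2)K^nR^2,\qquad M_{n+2+j}=2q_jR .$$

\medskip\noindent{\bf Step 2: the lanes.}
Let $S_i=\lceil M_i^{1/m}\rceil$ and choose injections $\iota_i:\{0,\dots,M_i-1\}\to\{0,\dots,S_i-1\}^m$. Define the scales $\rho_0=1$ and $\rho_{i+1}=8S_i\rho_i$. For $0\le j\le n$ we have
\begin{equation}\label{scales}
\rho_j\ge K^j,\qquad\rho_{n+3+j}\le CK^{n+4+j+s},\qquad\rho_{2n+4}\le C\Theta .
\end{equation}
Between two moves, a lane with state $(c_l)$ is at the point $\sum_l\rho_l\iota_l(c_l)$. Since $\iota_0$ is onto $\{0,\dots,K-1\}^m$, property (i) holds.

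Consider a move with block $\{i,\dots,i'\}$, and put $S=S_{i'}\rho_{i'}/\rho_i$. The block contributes $\rho_ig$ to the position, where $g\in\{0,\dots,S-1\}^m$ determines its contents. The move induces an injective map on the points $g$ which occur. Extend it to a permutation and apply Lemma \ref{routing}. During the move we replace $\rho_ig$ by $\rho_ip_g(t/\rho_i)$, where $t$ is the time elapsed in the move, and keep the other terms fixed.

The contribution of the block stays in $[0,\rho_{i'+1}/8]^m$, and the move takes a positive time at most $C\rho_{i'+1}$. By \eqref{scales} the lanes stay in $[0,C\Theta]^m$, and
$$T\le C\sum_{j=0}^nq_jK^{n+4+j+s}\le C\Theta .$$

\medskip\noindent{\bf Step 3: separation.}
Consider again a move with block $\{i,\dots,i'\}$, and let $l\notin\{i+1,\dots,i'\}$. Suppose that the states of two lanes before the move differ in a slot of index at least $l$. We claim that
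\begin{equation}\label{sep}
\hbox{the two lanes are at distance at least $\rho_l/4$ throughout the move,}
\end{equation}
including its initial and final times.

Regard the block as one unit, and each other slot as a unit. The highest unit in which the states differ begins at an index $l'\ge l$. Its contributions to the two positions differ by at least $\rho_{l'}/2$ in the maximum norm. The higher units contribute equally. For each lane, the coordinates of the sum of the lower units lie between $0$ and $\sum_{h\le l'}\rho_h/8\le\rho_{l'}/4$. This proves \eqref{sep}.

We need three consequences.
\begin{itemize}
\item[(a)] Different lanes are always at distance at least $1/4$.
\item[(b)] For $1\le j\le n$, lanes with different digits $v_j$ are always at distance at least $K^{j-1}/4$.
\item[(c)] If two lanes are at distance less than $K^n/4$ at some time of a move, they have the same counters before the move and the same counters after it. If the move is the update of $\mathsf C_j$, they also have the same digit $v_j$.
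\end{itemize}
For (a) take $l=0$. For (c) take $l=n+1$ during a swap and $l=n$ during an update. For (b), note that $v_j$ always occupies a slot of index at least $j-1$, the same for all lanes. So we can take $l=j-1$, except during a swap $(j-2,j-1)$. During that swap $v_j$ is in slot $j$, and we take $l=j$.

\medskip\noindent{\bf Step 4: a cheap detour passes every check.}
Suppose that a detour of $P$ costs less than $K^n/4$. Removing intervals of length zero does not increase the cost, so we assume $t_0<\dots<t_k$. From now on $v_0,\dots,v_n$ are the digits of $P$, and a digit of another lane is \emph{correct} if it agrees with that of $P$.

Put $t_{-1}=0$ and $t_{k+1}=T$. Call an index $i\in\{0,\dots,k+1\}$ \emph{active} in a move if $[t_{i-1},t_i]$ meets the closed time interval of the move. The active indices are consecutive, and the jumps between the corresponding lanes take place during the move. Every jump is shorter than $K^n/4$. By (c), these lanes have common counters before the move and common counters after it. In the $h$-th update of $\mathsf C_j$ they also have a common $j$-th digit, which we call $v_{j,h}$.

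Successive moves share an active index. The index $0$ is active in the first move and $k+1$ in the last. So the total increments of the common counters equal those of $P$:
$$\sum_{h=1}^{q_j}v_{j,h}=q_jv_j\quad(0\le j\le n),\qquad\sum_{j=0}^n\sum_{h=1}^{q_j}v_{j,h}^2=\sum_{j=0}^nq_jv_j^2 .$$
It follows that $\sum_{j,h}(v_{j,h}-v_j)^2=0$. Hence the common counters agree with those of $P$ at every move. If all digits of some $P_i$ were correct, it would have the same state as $P$ before some move, and so $P_i=P$. We have proved:
\begin{itemize}
\item[(d)] a lane followed during an update of $\mathsf C_j$ has the correct $j$-th digit;
\item[(e)] each of $P_1,\dots,P_k$ has an incorrect digit.
\end{itemize}

\medskip\noindent{\bf Step 5: the cost of passing the checks.}
We prove the following by induction on $j=1,\dots,n$.
\begin{quote}
Let $I$ be the open time interval of an occurrence of $\mathsf V_j$ (respectively $\mathsf W_j$). If all lanes followed during $I$ have correct digits of every index greater than $j$, the jumps at times in $I$ have total length at least $K^{j-1}/4$ (respectively $K^j/4$).
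\end{quote}
The statement for $\mathsf W_j$ follows from that for $\mathsf V_j$ by adding over $K$ disjoint intervals.

Suppose that a single lane is followed during $\mathsf V_1=\mathsf C_1\mathsf C_0$. By (d) and the hypothesis all its digits are correct, which contradicts (e). So there is a jump between different lanes, and by (a) its length is at least $1/4$.

Consider now $\mathsf V_{j+1}=\mathsf C_{j+1}\mathsf W_j$. By (d), some lane followed during $I$ has the correct digit of index $j+1$. If another one does not, then a jump in $I$ changes this digit, and by (b) its length is at least $K^j/4$. Otherwise the induction hypothesis applies to $\mathsf W_j$ and gives the same bound.

For $\mathsf W_n$ the hypothesis is empty. So the detour costs at least $K^n/4$, a contradiction. This proves (ii).
\end{proof}

The bound on detours can be expressed through test functions.

\begin{lemma}\label{test}
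For each lane $P$ of Proposition \ref{lanes} there is a $2$-Lipschitz function $U_P:\R^m\times\R\to\R$ such that $t\mapsto U_P(\gamma_{P'}(t),t)$ is nonincreasing for all $P'\ne P$, and
$$U_P(\gamma_P(T),T)-U_P(\gamma_P(0),0)\ge K^n/4-2 .$$
\end{lemma}

\begin{proof}
For $t\in[0,T]$ define
$$U_P(y,t)=\inf\Big\{\sum_{i=0}^{k-1}|\gamma_{P_{i+1}}(t_i)-\gamma_{P_i}(t_i)|+|y-\gamma_{P_k}(t)|\Big\},$$
where $k\ge1$, $0=t_0\le\dots\le t_k=t$, $P_0=P$ and $P_1,\dots,P_k\ne P$. This function is $1$-Lipschitz in $y$.

Let $t<t'$. Staying on the last lane until time $t'$ gives $U_P(y,t')\le U_P(y,t)+t'-t$. Conversely, stop a competitor for $U_P(y,t')$ at time $t$ and jump to $y$. The new jump is no longer than the discarded jumps plus $t'-t$. Thus $U_P$ is $1$-Lipschitz in $t$. We extend it to be independent of $t$ for $t\le0$ and for $t\ge T$.

Appending the lane $P'$ to a competitor proves the monotonicity. Properties (i) and (ii) give $U_P(\gamma_P(0),0)\le2$ and $U_P(\gamma_P(T),T)\ge K^n/4$.
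\end{proof}

\section{The proofs}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main1}]
For the upper bounds we combine Propositions \ref{dyadic} and \ref{cube}. If $N\le2$, take $\eta_j=r_J/(J-j)^2$. With $i=J-j$ we obtain
$$H(\D,Cr_J)\le C\sum_{i=1}^J2^{N(J-i)}(2^ii^2)^{N-1/10}\le C2^{NJ}.$$
If $N\ge3$, take $\eta_j=r_J/(j+1)^2$. Since $2N-2>N$,
$$H(\D,Cr_J)\le C\sum_{j<J}2^{Nj}\big(2^{J-j}(j+1)^2\big)^{2N-2}\le C2^{(2N-2)J}.$$
Choosing $J$ with $r_J$ of order $\e$ gives the upper bounds.

For small $r$ there are $M\ge cr^{-N}$ disjoint closed balls $\overline B_r(x_i)\subset\Omega$. Choose $y_i\in\partial B_r(x_i)$. Assign the value $\alpha$ or $\beta$ to each ball, and extend to a continuous weight $w:\R^N\to[\alpha,\beta]$. Then $d_w(x_i,y_i)=w(x_i)r$. Indeed, integration along the radius gives one inequality, and the test function $w(x_i)(r-|x-x_i|)^+$ gives the other. We obtain $2^M$ elements of $\Di$ at mutual distances at least $(\beta-\alpha)r$. Take $r=2\e/(\beta-\alpha)$.
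\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Put $m=N-1$, fix $n\ge1$, and take the lanes of Proposition \ref{lanes} with $K>16$.

\medskip\noindent{\bf Step 1: the weights.}
Choose $\theta\in(0,1]$ such that $\mu:=\alpha\sqrt{1+\theta^2}<\beta$. Fix $x_0\in\Omega$ and put
$$\Phi(y,t)=x_0+\sigma(y,t/\theta),\qquad\sigma=c_0/\Theta .$$
For $c_0$ small, independently of $K$, the map $\Phi$ sends the graph of each $\gamma_P$ to a polygonal curve $\Gamma_P\subset\Omega$. Let $A_P$ and $B_P$ be its initial and final points. Their last coordinates differ by $\ell=\sigma T/\theta$.

If $I$ is one of the closed segments of $\Gamma_P$ and $\nu$ is its unit direction, put $w_I=\mu|\nu_N|$. The lanes are $1$-Lipschitz, so $\alpha\le w_I\le\mu$. For $\mathcal S\subset\mathcal P$, let $w_{\mathcal S}(x)$ be the least of $\beta$ and of the numbers $w_I$, where $I$ ranges over the segments containing $x$ of the curves $\Gamma_P$ with $P\in\mathcal S$. The function $w_{\mathcal S}:\R^N\to[\alpha,\beta]$ is lower semicontinuous, and
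\begin{equation}\label{short}
\int_{\Gamma_P}w_{\mathcal S}\le\mu\ell\qquad\hbox{for }P\in\mathcal S .
\end{equation}

\medskip\noindent{\bf Step 2: the missing lanes.}
Let $P\notin\mathcal S$. Put $\eta=\frac12\min\{\alpha,\beta-\mu\}$ and
$$u(x)=\mu x_N+\eta\sigma U_P(\Phi^{-1}(x)).$$
The function $\sigma U_P\circ\Phi^{-1}$ is $2$-Lipschitz, so $u$ is $\beta$-Lipschitz. Let $I$ be a segment of $\Gamma_{P'}$ with $P'\in\mathcal S$, oriented by increasing $x_N$. By Lemma \ref{test}, the arc length derivative of $u$ along $I$ lies in $[w_I-2\eta,w_I]\subset[0,w_I]$. Thus $u$ is $w_I$-Lipschitz on $I$.

Let $\omega$ be a Lipschitz curve in $\R^N$. Almost every point of $\omega^{-1}(I)$ is an accumulation point of that set. Taking difference quotients within it gives $|(u\circ\omega)'|\le w_I|\omega'|$ a.e.\ on $\omega^{-1}(I)$. Hence $|(u\circ\omega)'|\le w_{\mathcal S}(\omega)|\omega'|$ a.e. If $\omega$ joins $A_P$ and $B_P$, we conclude that
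\begin{equation}\label{long}
\int_\omega w_{\mathcal S}\ge u(B_P)-u(A_P)\ge\mu\ell+\eta\sigma(K^n/4-2).
\end{equation}

\medskip\noindent{\bf Step 3: counting.}
Put $\e_K=\eta\sigma K^n/8=cK^{-(n+5+s)}$, and note that $K^n/4-2>K^n/8$. By \eqref{short}, \eqref{long} and Lemma \ref{weights}, for each $\mathcal S$ there is $d_{\mathcal S}\in\Di$ such that
$$d_{\mathcal S}(B_P,A_P)\le\mu\ell\quad\hbox{if }P\in\mathcal S,\qquad d_{\mathcal S}(B_P,A_P)>\mu\ell+\e_K\quad\hbox{if }P\notin\mathcal S .$$
These distances are pairwise more than $\e_K$ apart. Therefore
$$H(\Di,\e_K)\ge\#\mathcal P=K^{m(2n+5+s)}\ge c\,\e_K^{-\kappa},$$
where
$$\kappa=m+\frac{mn}{n+5+s}=m+\frac{2m^2n}{(n+5)(2m+n)} .$$
Since $H$ is monotone and $\e_{K+1}/\e_K\to1$, the bound holds for all small $\e$. The best choice of $n$ gives $\kappa=\kappa_N$.

Finally let $m\ge4$. For $n=6$ we get
$$\kappa=m+\frac{6m^2}{11(m+3)}\ge m+\frac{96}{77}=N+\frac{19}{77}.$$
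For $n=\lceil\sqrt{10m}\,\rceil-5\ge1$ we get
$$\kappa=m+m\Big(1-\frac5{n+5}\Big)\Big(1-\frac n{2m+n}\Big)\ge2m-\frac{5m}{n+5}-\frac n2\ge2N-\sqrt{10m}.$$
This proves \eqref{kappa}.
\end{proof}

\section{Further results}\label{further}

We first translate the estimates from distances to functionals. Let ${\rm dist}_H$ be the Hausdorff distance between sets of functions, with respect to the uniform norm.

\begin{prop}\label{hausdorff}
If $d=d^\lambda_F$ and $d'=d^{\lambda'}_{F'}$ belong to $\D$, then
$${\rm dist}_H\big(\{F\le\lambda\},\{F'\le\lambda'\}\big)={\rm dist}_H\big(\Lip_1(d),\Lip_1(d')\big)=\tfrac12\|d-d'\|_\infty .$$
\end{prop}

\begin{proof}
The first equality follows from Lemma \ref{geod}(i). By \eqref{dF}, the Hausdorff distance is at least $\eta:=\frac12\|d-d'\|_\infty$. Conversely, let $u\in\Lip_1(d)$ and put $v(x)=\min_y\{u(y)+d'(x,y)\}$. Then $v\in\Lip_1(d')$ and $u-2\eta\le v\le u$, so $\|v+\eta-u\|_\infty\le\eta$. Now exchange $d$ and $d'$.
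\end{proof}

For positively $1$-homogeneous $F$, formula \eqref{quot} gives $\{\overline F\le1\}=\Lip_1(d^1_F)$. So Theorems \ref{main1} and \ref{main2} also bound the entropy of the relaxed $1$-homogeneous functionals with $d^1_F\in\D$, when these are compared through their unit sublevel sets.

The lower bound also limits the accuracy of any stable finite-dimensional approximation.

\begin{cor}\label{param}
Let $N\ge5$ and fix $b\ge1$. Let $X\subset[0,1]^p$, and let $\Psi:X\to C(\Ob\times\Ob)$ be $p^b$-Lipschitz for the maximum norms. If $p$ is large, there is $d\in\Di$ such that
$$\inf_{z\in X}\|d-\Psi(z)\|_\infty\ge c\,(p\log p)^{-1/\kappa_N}.$$
\end{cor}

\begin{proof}
The range of $\Psi$ is covered by $\lceil p^{b+1}\rceil^p$ sets of diameter at most $1/p$. If every element of $\Di$ is at distance less than $\e$ from this range, then $H(\Di,2\e+1/p)\le Cp\log p$. Theorem \ref{main2} gives $2\e+1/p\ge c(p\log p)^{-1/\kappa_N}$. The term $1/p$ is negligible because $\kappa_N>1$.
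\end{proof}

\section{Two examples}\label{examples}

\subsection{Distances with no locality}

The first example computes the benchmark $\e^{-2N}$ mentioned in the Introduction.

\begin{ex}\label{nonlocal}
Let $\mathcal M$ be the set of all functions satisfying the triangle inequality and \eqref{bounds}. Proposition \ref{KT} gives $H(\mathcal M,\e)\le C\e^{-2N}$.

For the converse, choose two small disjoint closed cubes $A,B\subset\Omega$ and numbers $c_1<c_2\le2c_1$ such that
$$\alpha|x-y|\le c_1<c_2\le\beta|x-y|\qquad\hbox{on }A\times B .$$
Let $g:A\times B\to[c_1,c_2]$ be $\beta$-Lipschitz. Allow a step from $x$ to $y$ at cost $\beta|x-y|_\Omega$, and also at cost $g(x,y)$ when $(x,y)\in A\times B$. The infimum of the costs of finite chains defines an element $d_g$ of $\mathcal M$.

Consider a chain from $x\in A$ to $y\in B$. If it has no step of the second kind, or at least two, it costs at least $c_2$. If it has exactly one, it costs at least $g(x,y)$ by the Lipschitz condition. Thus $d_g=g$ on $A\times B$, and Proposition \ref{KT} gives $H(\mathcal M,\e)\ge c\,\e^{-2N}$.
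\end{ex}

\subsection{Piecewise constant supremands}

The second example applies Corollary \ref{param} to the simplest discretization.

\begin{ex}
Let $N\ge5$. Consider the supremands $\sqrt{A(x)\xi\cdot\xi}$, where the symmetric matrix $A$ is constant on each cell of a cubic grid of size $h$ and satisfies fixed ellipticity bounds. Let $F_A$ be the corresponding functional. There are $p\le Ch^{-N}$ parameters. Since $F_A\le(1+C\|A-A'\|_\infty)F_{A'}$, the map $A\mapsto d^1_{F_A}$ is Lipschitz uniformly in $h$.

By Corollary \ref{param}, for each small $h$ there is a continuous weight $w$ with values in $[\alpha,\beta]$ such that
$$\|d_w-d^1_{F_A}\|_\infty\ge c\,h^{N/\kappa_N}|\log h|^{-1/\kappa_N}\qquad\hbox{for every such }A .$$
Hence no rule for choosing an effective matrix in each cell is first order accurate uniformly in $w$, even if the rule uses the values of $w$ on the whole domain. Its order is at most $N/\kappa_N$, which is less than $1$ for $N\ge5$ and tends to $1/2$ as $N\to\infty$.
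\end{ex}

\end{document}
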